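\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\quiver}{\mathscr{Q}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\Par}{\mathsf{Param}}
\newcommand{\Met}{\mathsf{Met}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\bLoss}{\overline{\mathcal{L}}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\inc}{\mathrm{Inc}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Loss landscapes of quiver neural networks]{Convexity and loss landscapes of\\ radial quiver neural networks}
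\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ganev and Walters conjectured that the training of a quiver neural network acquires convexity properties once its parameter symmetries are factored out. We determine when this happens for radial activations. The quotient is described by a convex cone, and the shape of the loss on this cone is controlled by a count $p$ of the paths in the quiver. Consider $N$ samples in general position, a convex cost, and an activation such as squashing, RMS normalization or radial tanh. There are no spurious valleys if $p\ge N$, all sublevel sets are connected if $p\ge 2N-1$, and each further doubling of $p$ removes another homotopy group. If $p\le N$, connectivity can fail however wide the network is.

We then prove that $h$ hidden layers of width $O(\sqrt h\,N^{3/4})$ already reproduce the landscape of the cone, for every quiver and every continuous loss depending on the outputs and the hidden norms. In this generality the exponent $3/4$ is optimal. As a consequence, a residual network with $O(\log N)$ layers and $\widetilde O(N^{3/4})$ neurons has connected sublevel sets on every data set with distinct inputs. The corresponding theorems for pointwise activations require $N$ neurons.
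\end{abstract}

\maketitle
\parskip=6pt
\parindent=0pt

\section{Introduction}\label{sec:intro}

Deep learning architectures differ as much in how their layers are wired together as in how wide those layers are. The theory of loss landscapes has concentrated on width. A typical theorem says that a network trained on $N$ samples has no bad valleys once it has $N$ neurons in a single layer, or $N$ neurons attached to the output. In this paper, we show that for radial activations the decisive quantity is the number of \emph{paths} through the architecture, which can be exponential in the number of layers.

We work with the quiver neural networks of Ganev and Walters \cite{GW}. An architecture is an acyclic directed graph, or \emph{quiver}, with a feature space at each vertex and a weight matrix on each edge. A \emph{radial} activation multiplies a feature vector by a function of its norm. Such networks have an orthogonal symmetry at every hidden vertex, which is used in \cite{GW} for lossless compression. That paper also proposes a larger goal: to move the training problem to the quotient by these symmetries, where it is conjectured to have good convexity properties. The conjecture is informal, but it has a natural test. A function that is convex in some system of coordinates has contractible sublevel sets, so one can ask for the topology of the sublevel sets of the loss.

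Our first results answer this question on the quotient. For wide networks, the quotient is described by an explicit convex cone of Gram matrices, which we call the \emph{moduli cone}. Let $p$ be the number of paths from a source to the output, each counted with the dimension of its source. For samples in general position and a convex cost, we prove that the sublevel sets on the cone are $(k-1)$-connected whenever $p>2^k(N-1)$. Conversely, if $p\le N$ and the input dimension is at least two, then some least squares problem has a disconnected sublevel set. For every quiver with the usual biases, this locates the threshold for connectivity within a factor of two.

A general point of the cone is a network whose widths are path counts, and these are too large to be interesting. Our main theorem removes this defect by compressing the whole landscape. Networks with $h$ hidden vertices, a fixed number of outputs, and widths of order $\sqrt h\,N^{3/4}$ have the same sublevel set topology as the cone, up to any fixed dimension. The proof treats the inner product at each vertex as a parameter. Once the activation factors on the samples are frozen, the network is linear in these inner products and affine in the weights entering any one vertex. Two applications of the Barvinok--Pataki rank bound then produce the exponent $3/4$.

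Our contributions are the following:
\begin{enumerate}
\item A description of the quotient by orthogonal symmetries as a convex cone (Proposition \ref{prop:cone}).
\item A path-counting criterion for the absence of spurious valleys and for higher connectivity of sublevel sets, together with a converse (Theorems \ref{thm:paths} and \ref{thm:converse}).
\item A compression theorem for loss landscapes, with optimal exponent (Theorems \ref{thm:compress} and \ref{thm:sharp}).
\item Networks with a sublinear number of neurons whose sublevel sets are connected for all data with distinct inputs (Corollary \ref{cor:main} and Section \ref{sec:examples}).
\end{enumerate}

\paragraph{\bf Terminology.} A \emph{sublevel set} of a function $\Loss$ is always a strict one, $\{\Loss<c\}$. A \emph{spurious valley} is a connected component of a sublevel set on which the infimum of $\Loss$ exceeds its global infimum. A nonempty space is \emph{$j$-connected} if every map into it from a sphere of dimension at most $j$ is homotopic to a constant. In particular, $0$-connected means path-connected.

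\section{Related work}\label{sec:related}

\paragraph{\bf Quivers and parameter symmetries.}
Moduli spaces of quiver representations were brought to neural networks in \cite{AJ,ABHR,JL}; see \cite{ZWY} for a survey of parameter symmetries. Radial networks were compressed by QR decompositions in \cite{GLW} for sequential architectures and in \cite{GW} for all quivers. The resulting widths are path counts, so they grow exponentially in the presence of skip connections. These compression theorems preserve the feedforward function of one network. Ours concerns only the training samples, but it applies to continuous families of networks and gives widths that grow slowly with the size of the quiver.

\paragraph{\bf Valleys and connected sublevel sets.}
For pointwise activations, bad valleys or basins are ruled out, under various hypotheses, by a hidden layer with $N$ neurons \cite{VBB,Ngu19,LDS}. Nguyen proved that sublevel sets are connected when the first layer has $2N$ neurons \cite{Ngu19}, and then $N+1$ neurons, and showed that $N$ neurons do not suffice for shallow networks \cite{Ngu21}. Theorem \ref{thm:converse} is in the spirit of that example. The result closest to ours is due to Nguyen, Mukkamala and Hein \cite{NMH}, who allow general feedforward graphs in which $N$ hidden neurons are connected to the output. We borrow from these works the strategy of perturbing to features of full rank and then moving the output weights along a segment. Joining two networks after freeing half of the neurons is also a known device \cite{FB,KWL}. We know of no earlier guarantee for arbitrary data that uses $o(N)$ neurons with a non-polynomial activation.

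\paragraph{\bf Hidden convexity.}
The rank bound of Barvinok \cite{Bar} and Pataki \cite{Pat} underlies low-rank methods for semidefinite programs \cite{BM,BVB} and the landscape theorem for shallow quadratic networks of width $\sqrt{2N}$ \cite{DL}. For tree tensor networks with realizable targets, bad valleys are excluded in \cite{FWBH}. All of these models are polynomial in their parameters. Path features and frozen gates appear in \cite{LS,SSL}, and Gram matrices of hidden features are used as coordinates in \cite{JGHG}.

\section{The moduli cone}\label{sec:cone}

In this section, we fix notation and pass to the quotient by orthogonal symmetries. Proofs appear in Appendix \ref{app:cone}.

\subsection{Radial quiver neural networks}
Following \cite{GW}, a \emph{neural quiver} $\quiver=(I,E)$ is a finite connected acyclic directed graph with a distinguished source, the \emph{bias vertex}, whose removal creates no new source. The other sources are \emph{input vertices}. An edge $e$ runs from $s(e)$ to $t(e)$. We assume that there is a single sink $o$. The remaining vertices are \emph{hidden}, and $h\ge1$ denotes their number.

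A dimension vector $\bfd=(d_i)$ assigns dimension $1$ to the bias vertex. The input dimensions and $d_o$ are fixed throughout, and the hidden dimensions are called \emph{widths}. The weights $\bfW=(W_e)$ range over
\[
\Par(\quiver,\bfd)=\bigoplus_{e\in E}\R^{d_{t(e)}\times d_{s(e)}}.
\]
Each hidden vertex $i$ carries a continuous function $\lambda_i:[0,\infty)\to\R$. Given an input $x$, let $F_i(x)$ be the corresponding component of $x$ at an input vertex, and $1$ at the bias vertex. Set
\[
z_i(x)=\sum_{t(e)=i}W_eF_{s(e)}(x),\qquad F_i(x)=\lambda_i\big(|z_i(x)|^2\big)\,z_i(x),
\]
using the first formula at non-source vertices and the second at hidden vertices. The output is $z_o(x)$. We call the scalar $\lambda_i(|z_i(x)|^2)$ the \emph{gate} at $i$. Our main examples are the squashing function, RMS normalization \cite{ZS} (up to rescaling the weights), and radial tanh:
\begin{equation}\label{eq:examples}
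\lambda(\nu)=\frac{\sqrt\nu}{1+\nu},\qquad
\lambda(\nu)=\frac1{\sqrt{1+\nu}},\qquad
\lambda(\nu)=\frac{\tanh\sqrt\nu}{\sqrt\nu}.
\end{equation}
The group $O(\bfd^{\rm hid})=\prod_{i\text{ hidden}}O(d_i)$ acts on the weights by change of basis and preserves the output.

\subsection{Path spaces}
Set $p_i=d_i$ at sources. At every other vertex, define the \emph{path space}
\[
\R^{p_i}=\bigoplus_{t(e)=i}\R^{p_{s(e)}},
\]
and let $\iota_e$ be the inclusion of the summand indexed by $e$. Thus $\R^{p_i}$ has one summand for each path from a source to $i$. At a hidden vertex, $p_i$ is the width that the algorithm of \cite{GW} returns for a sufficiently wide network. We write $p=p_o$.

The \emph{path matrices} $Z_i\in\R^{d_i\times p_i}$ of $\bfW$ are defined by $Z_i=\id$ at sources and $Z_{t(e)}\iota_e=W_eZ_{s(e)}$. Write $\Sym_+^m$ for the positive semidefinite $m\times m$ matrices. The \emph{moduli cone} and the \emph{Gram map} are
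\[
\M=\prod_{i\text{ hidden}}\Sym_+^{p_i}\times\R^{d_o\times p},\qquad
\Gamma:\Par(\quiver,\bfd)\to\M,\quad \bfW\mapsto\big((Z_i^\top Z_i)_i,\ Z_o\big).
\]
The cone is convex and does not depend on the widths. We write its points as $(\bfG,C)$.

\begin{prop}\label{prop:cone}
Suppose $d_i=p_i$ at every hidden vertex. The weights whose hidden path matrices are all invertible form a dense open set. The map $\Gamma$ sends this set onto the interior of $\M$, and its fibers there are exactly the orbits of $O(\bfd^{\rm hid})$.
\end{prop}

Padding with zeros shows that the image of $\Gamma$ contains the interior of $\M$ whenever $d_i\ge p_i$ at every hidden vertex.

\subsection{The loss function}
A point $(\bfG,C)$ can be evaluated on an input $x$ without reference to weights. Put $\psi_i=F_i(x)$ at sources, and recursively
\begin{equation}\label{eq:features}
\phi_i=\big(\psi_{s(e)}\big)_{t(e)=i}\in\R^{p_i},\qquad
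\nu_i=\phi_i^\top G_i\phi_i,\qquad
\psi_i=\lambda_i(\nu_i)\,\phi_i,
\end{equation}
where the last two formulas apply at hidden vertices. The component of $\phi_i$ along a path is the value at its source times the gates at its interior vertices. If $(\bfG,C)=\Gamma(\bfW)$, then induction gives $z_i=Z_i\phi_i$, and hence $\nu_i=|z_i|^2$ and $z_o=C\phi_o$.

Fix training inputs $x_1,\dots,x_N$. The \emph{profile} of $(\bfG,C)$ records its squared hidden norms and its outputs:
\[
\Pi(\bfG,C)=(\nu,Y),\qquad \nu_{ij}=\nu_i(x_j),\qquad Y=C\,\Phi(\bfG),\qquad \Phi(\bfG)=\big[\phi_o(x_1)\ \cdots\ \phi_o(x_N)\big].
\]
A \emph{cost} is a continuous real function $\Cost$ of $(\nu,Y)$; the labels are part of the cost. By a \emph{convex cost} we mean a convex function of $Y$ alone, such as squared error or cross-entropy. The losses on the cone and on the parameter space are
\[
\bLoss=\Cost\circ\Pi:\M\to\R,\qquad \Loss=\bLoss\circ\Gamma:\Par(\quiver,\bfd)\to\R.
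\]

Given a nonnegative array $\nu=(\nu_{ij})$, we can instead evaluate \eqref{eq:features} with the gates \emph{frozen} at the values $\lambda_i(\nu_{ij})$. This gives vectors $\phi^\nu_{ij}$ that do not depend on $\bfG$, and a linear map
\[
\Pi^\nu(\bfG,C)=\Big(\big((\phi_{ij}^\nu)^\top G_i\,\phi_{ij}^\nu\big)_{i,j},\ \big(C\phi^\nu_{oj}\big)_j\Big).
\]

\begin{lemma}\label{lem:frozen}
We have the following:
\begin{enumerate}
\item $\Pi(\bfG,C)=(\nu,Y)$ if and only if $\Pi^\nu(\bfG,C)=(\nu,Y)$. In particular, the fibers of $\Pi$ are convex.
\item Let $(\bfG,C)$ and $(\nu,Y)$ range over fixed compact sets. For every $\epsilon>0$ there is $\delta>0$ such that $|\Pi^\nu(\bfG,C)-(\nu,Y)|\le\delta$ implies $|\Pi(\bfG,C)-(\nu,Y)|\le\epsilon$.
\end{enumerate}
\end{lemma}

\section{Paths and the shape of the loss}\label{sec:paths}

In this section, we describe the sublevel sets of the loss on the moduli cone. Proofs appear in Appendix \ref{app:paths}.

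\subsection{Hypotheses}
A neural quiver is \emph{standard} if it has one input vertex, no multiple edges, and an edge from the bias vertex to every non-source vertex. Let $n$ be the input dimension. Let $a$ and $b$ be the numbers of paths to $o$ from the input vertex and from the bias vertex, respectively. Then
\[
p=na+b.
\]
For $1\le\kappa\le n$, the inputs are \emph{$\kappa$-independent} if any $\kappa+1$ or fewer of them are affinely independent. Thus $1$-independent means distinct, and $n$-independent means in general position.

An activation is \emph{admissible} if $\lambda$ is positive and real analytic on $(0,\infty)$ and, for any finite list of distinct positive numbers $\nu_1,\dots,\nu_m$, the $2^m$ functions
\[
\tau\longmapsto\prod_{j\in S}\lambda(\nu_j+\tau),\qquad S\subseteq\{1,\dots,m\},
\]
are linearly independent on $\tau>0$. The three activations in \eqref{eq:examples} are admissible (Lemma \ref{lem:admissible}).

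\subsection{Many paths}

\begin{theorem}\label{thm:paths}
Consider a standard quiver with admissible activations, $\kappa$-independent inputs, and a convex cost. Let $k\ge0$ be an integer, and suppose
\[
\kappa a+b>2^k(N-1).
\]
\begin{enumerate}
\item On every component of every sublevel set of $\bLoss$, the infimum of $\bLoss$ equals $\inf\Cost$.
\item If $k\ge1$, then every nonempty sublevel set of $\bLoss$ is $(k-1)$-connected.
\end{enumerate}
\end{theorem}

For inputs in general position, the hypothesis reads $p\ge N$ when $k=0$ and $p\ge2N-1$ when $k=1$.

The idea is as follows. Where $\Phi(\bfG)$ has rank $N$, the outputs $Y$ can be taken as part of a coordinate system, and in these coordinates the loss is the convex function $\Cost$. So the task is to bound the codimension of the set where the rank drops. A condition of codimension $k$ constrains the Gram matrices of at most $k$ vertices. At least a $2^{-k}$ fraction of the paths meet these vertices in the same way, and for those paths the constrained gates are a common factor that does not affect the rank.

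\subsection{Few paths}

\begin{theorem}\label{thm:converse}
Consider a standard quiver with admissible activations and $n\ge2$. Suppose $p\le N$, and take $d_o=p$. There are $N$ inputs in general position with one-hot labels such that, for the squared error, the set $\{\bLoss<1\}$ is disconnected. The set $\{\Loss<1\}$ is then disconnected for all widths $d_i\ge p_i$.
\end{theorem}

In this range, therefore, no choice of coordinates on the cone makes every least squares loss convex, and increasing the widths does not help.

\section{Compression of the loss landscape}\label{sec:compress}

We now return to networks of finite width. Proofs appear in Appendix \ref{app:compress}.

\subsection{The compression theorem}
The next result holds for any neural quiver, any continuous $\lambda_i$, any inputs and any cost. For $k\ge0$, set
\[
w_k=2(k+2)\sqrt{2N\big((k+2)\,h\sqrt{2N}+d_o\big)}.
\]
For a scalar output, $w_0\le12\sqrt h\,N^{3/4}$. Neither the input dimension nor the number of paths enters this bound.

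\begin{theorem}\label{thm:compress}
Suppose all widths are at least $w_k$. For every $c\in\R$ and every finite simplicial complex $K$ of dimension at most $k$, composition with $\Gamma$ is a bijection between homotopy classes of maps
\[
K\to\{\Loss<c\}\subseteq\Par(\quiver,\bfd)\qquad\text{and}\qquad K\to\{\bLoss<c\}\subseteq\M.
\]
\end{theorem}

Taking $K$ to be a point, we see that at width $w_0$ the functions $\Loss$ and $\bLoss$ have the same infimum and the same components at every level. Widening the network further neither creates nor removes a valley.

We outline the proof. Allow the gate at each vertex $i$ to be computed with an arbitrary positive semidefinite form $H_i$. This does not change the topology of the sublevel sets. With the gates frozen, preserving the $N$ norms at $i$ imposes $N$ linear conditions on $H_i$, so $H_i$ can be deformed to have rank about $\sqrt N$. Each gate now reads only about $\sqrt N$ linear forms. The whole network is thus responsible for about $hN^{3/2}$ numbers, and these depend affinely on a matrix inserted at any one vertex. That matrix can be deformed to have rank about $(hN^{3/2})^{1/2}$. Both deformations take place in convex sets, so they can be performed in families.

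\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:sharp}
For infinitely many $N$, there is a neural quiver with $h\le2+\frac14\log_2N$ and RMS normalization at every hidden vertex, together with $N$ inputs and a cost, such that $\inf\Loss>\inf\bLoss$ whenever the first hidden vertex has width less than $(2N/3)^{3/4}$.
\end{theorem}

For these quivers, the width in Theorem \ref{thm:compress} is optimal up to a factor $O(\sqrt{\log N})$. The cost in this construction depends on the hidden norms.

\subsection{Narrow networks with connected sublevel sets}
Theorems \ref{thm:paths} and \ref{thm:compress} combine as follows.

\begin{cor}\label{cor:main}
Assume the hypotheses of Theorem \ref{thm:paths}. If all widths are at least $w_0$, then $\inf\Loss=\inf\Cost$ and $\Loss$ has no spurious valleys. If $k\ge1$ and all widths are at least $w_{k-1}$, then every nonempty sublevel set of $\Loss$ is $(k-1)$-connected.
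\end{cor}

For $k=1$, this says that for every $\epsilon>0$, any two weight tuples $\bfW$ and $\bfW'$ are joined by a path on which the loss stays below $\max(\Loss(\bfW),\Loss(\bfW'))+\epsilon$.

\section{Examples}\label{sec:examples}

\paragraph{\bf Residual quivers.}
Take a chain $v_0\to v_1\to\dots\to v_{2L}$ from the input to the output, and add the skip edges $v_{2l}\to v_{2l+2}$ and all biases. Then $b\ge a=2^L$. For $L=\lceil\log_2N\rceil$, Corollary \ref{cor:main} applies with $\kappa=k=1$. With a scalar output, we obtain a network with
\[
O\big(N^{3/4}\log^{3/2}N\big)
\]
hidden neurons whose sublevel sets are connected for all distinct inputs and all convex costs. If instead $\sqrt N\le d_o\le N$ and $n\le w_0$, the network has $O(Nd_o\log^2N)$ weights. This exceeds the number $Nd_o$ of values to be fitted by only a polylogarithmic factor.

\paragraph{\bf Sequential quivers.}
Without skip edges, $p=n+h+1$. By Theorem \ref{thm:converse}, for $n\ge2$ a sequential network needs at least $N-n$ hidden layers before connectivity holds for all data and all output dimensions, however wide the layers are. Skip connections reduce the required depth from linear to logarithmic.

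\paragraph{\bf A valley that persists at large widths.}
The hypothesis $p\ge N$ for the absence of valleys cannot be weakened to $p\ge N-1$. Take the sequential quiver with $h=n=d_o=1$ and RMS normalization, so that $p=3$. A point of $\M$ computes
\[
f(x)=c+\frac{\alpha x+\beta}{\sqrt{1+q(x)}},
\]
where $q$ is a nonnegative polynomial of degree at most two. The function $(1+q)^{3/2}f'$ is affine, so $f'$ changes sign at most once.

Use the squared error with inputs $(-1-\delta,-1,1,1+\delta)$ and labels $(4,6,0,4)$. Put $\Delta_j=f(x_{j+1})-f(x_j)$. The loss is at least $18$ if $\Delta_2\ge0$, at least $8$ if $\Delta_3\le0$, and at least $10$ if both $\Delta_1,\Delta_3\le0$. The sign pattern $(+,-,+)$ is impossible. Hence $\{\bLoss<10\}$ splits into two disjoint open parts, given by $\Delta_1>0$ and by $\Delta_3>0$, and the loss is at least $8$ on the first.

Choose $q(x)=(x+1)^2/\delta^2$. As $\delta\to0$, the four values of $f$ tend to
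\[
c+(\beta-\alpha)/\sqrt2,\qquad c+\beta,\qquad c+\alpha,\qquad c+\alpha,
\]
which equal $(4,6,2,2)$ for suitable $c,\alpha,\beta$. Symmetrically, one can approach $(5,5,0,4)$. So, for small $\delta$, the first part is nonempty and the second contains points of loss less than $3$. By Proposition \ref{prop:cone}, $\Loss$ has a spurious valley at every width $d\ge2$.

\section{Conclusions and future work}\label{sec:conclusion}

For radial activations, the convexity anticipated in \cite{GW} takes a precise form. The quotient is described by a convex cone, and the networks with a given profile form a convex subset. Whether the sublevel sets are always connected is decided, within a factor of two, by comparing the number of paths with the number of samples. Networks of sublinear width inherit this picture.

Several questions remain. First, our results concern strict sublevel sets, so they do not exclude flat local minima and do not assert that gradient descent converges. Second, our deformations may pass through badly conditioned weights, and they do not apply to losses with weight decay. Third, discontinuous activations such as Step-ReLU are not covered. Finally, we do not know whether width of order $\sqrt N$, up to logarithms, suffices in Corollary \ref{cor:main} for residual quivers with a scalar output.

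\appendix

\section{The moduli cone}\label{app:cone}

In this appendix, we prove the results of Section \ref{sec:cone} and record a general position fact for later use.

\begin{proof}[Proof of Proposition \ref{prop:cone}]
When the hidden path matrices are invertible, the formula $W_e=Z_{t(e)}\iota_eZ_{s(e)}^{-1}$ recovers the weights. The same formula produces weights from any choice of invertible hidden $Z_i$ and any $Z_o$. The set in question is therefore nonempty and Zariski open. An element $(Q_i)$ of $O(\bfd^{\rm hid})$ sends each hidden $Z_i$ to $Q_iZ_i$ and fixes $Z_o$. Finally, $Z\mapsto Z^\top Z$ maps the invertible matrices onto the positive definite ones, and its fibers are the orbits of left multiplication by orthogonal matrices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
The vector $\phi_i(x_j)$ depends only on $x_j$ and the gates at vertices preceding $i$. If either equation in (1) holds, induction along a topological order gives $\phi_i(x_j)=\phi^\nu_{ij}$ for all $i$ and $j$, and the other equation follows. If (2) failed for some $\epsilon$, counterexamples with $\delta\to0$ would have a convergent subsequence. Since $\Pi$ and $(\nu,\bfG,C)\mapsto\Pi^\nu(\bfG,C)$ are continuous, its limit would contradict (1).
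\end{proof}

\begin{lemma}\label{lem:gp}
Let $D\subseteq\R^m$ be a countable union of smooth submanifolds of codimension greater than $q$. Every continuous map to $\R^m$ from a finite simplicial complex of dimension at most $q$ is a uniform limit of continuous maps that miss $D$.
\end{lemma}

\begin{proof}
Approximate the map by a piecewise linear map $f$. The vectors $y-f(\theta)$ with $y\in D$ form a countable union of smooth images of manifolds of dimension less than $m$, and hence a null set. Almost every translate of $f$ therefore misses $D$.
\end{proof}

\section{Paths and the shape of the loss}\label{app:paths}

In this appendix, we verify admissibility for our examples, study the rank of $\Phi$, and prove Theorems \ref{thm:paths} and \ref{thm:converse}.

\subsection{Admissible activations}

\begin{lemma}\label{lem:admissible}
For distinct positive $c_1,\dots,c_m$, the products $\prod_{j\in S}\sqrt{c_j+\tau}$ are linearly independent over the field $\R(\tau)$. The activations in \eqref{eq:examples} are admissible.
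\end{lemma}

\begin{proof}
Analytic continuation around $\tau=-c_j$ fixes rational functions and changes the sign of exactly those products with $j\in S$. Distinct sets $S$ have distinct sign patterns, which gives the first claim. Admissibility of the first two activations follows at once.

For radial tanh, suppose $\sum_S\alpha_S\prod_{j\in S}\lambda(\nu_j+\tau)=0$. Replacing each hyperbolic tangent by $1$ gives
\[
\sum_S\alpha_S\prod_{j\in S}(\nu_j+\tau)^{-1/2}=O\big(e^{-\sqrt\tau}\big)\qquad(\tau\to\infty).
\]
For large $\tau$, the left side is a convergent power series in $\tau^{-1/2}$, so it vanishes identically. By the first claim, all $\alpha_S$ are zero.
\end{proof}

\subsection{The rank of the path features}
For the rest of this appendix, the quiver is standard and the activations are admissible. Let $\mathcal G$ be the convex open set of tuples $\bfG$ of positive definite matrices. Each $\phi_i$ has a coordinate equal to $1$, coming from the bias edge. Hence every $\nu_i$ is positive on $\mathcal G$, the gates $g_{ij}=\lambda_i(\nu_i(x_j))$ are positive and analytic there, and
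\[
D=\{\bfG\in\mathcal G:\rank\Phi(\bfG)<N\}
\]
is a closed analytic subset of $\mathcal G$. Every analytic subset is a countable union of smooth submanifolds \cite{BiM}.

A \emph{route} is the set of hidden vertices on a path from the bias vertex to $o$. As there are no multiple edges, the route determines the path, so there are $b$ routes. A route is \emph{fed} if it is also the set of hidden vertices on a path from the input vertex to $o$. Since every non-source vertex has a bias edge, there are exactly $a$ fed routes. The rows of $\Phi$ are grouped by routes. In column $j$, the group belonging to a route $R$ is
\[
\Big(\prod_{i\in R}g_{ij}\Big)\begin{bmatrix}1\\x_j\end{bmatrix}\quad\text{if $R$ is fed},\qquad\qquad \prod_{i\in R}g_{ij}\quad\text{otherwise}.
\]
An assignment of a route to each sample is \emph{valid} if each fed route receives an affinely independent set of inputs and each other route receives at most one sample.

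\begin{lemma}\label{lem:rank}
Suppose the inputs are distinct. Suppose also that, for every set $J$ of at most $k$ hidden vertices, there is a valid assignment whose routes all have the same intersection with $J$. Then $D$ contains no nonempty smooth submanifold of codimension at most $k$.
\end{lemma}

\begin{proof}
Suppose $X\subseteq D$ is such a submanifold.

\emph{Step 1: a triangular chart.} Order the linear coordinates on $\mathcal G$ vertex by vertex, following a topological order. After shrinking $X$, for each $l$ the projection of $X$ to the first $l$ coordinates has constant rank. Call a coordinate \emph{free} if the rank increases there. The free coordinates form a chart on $X$, and after shrinking again they range over a box. The differential of any other coordinate is a combination of the differentials of earlier free coordinates, so that coordinate is a function of the earlier free ones. At most $k$ coordinates are not free. Let $J$ be the set of vertices to which they belong.

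We can thus specify a point of $X$ by choosing the matrices $G_i$ in topological order. For $i\notin J$, the matrix $G_i$ may be chosen anywhere in an open set.

\emph{Step 2: a nonzero minor.} Take a valid assignment whose routes all meet $J$ in the same set $J_0$. For each route, select as many of its rows as it has samples, in such a way that the resulting square block is nonsingular. Consider the $N\times N$ minor of $\Phi$ on the selected rows, and divide column $j$ by the positive number $\prod_{i\in J_0}g_{ij}$. The result is a polynomial $\Delta$ in the quantities $g_{ij}$ with $i\notin J$, of degree at most one in each.

This polynomial is nonzero. Indeed, the terms of its Laplace expansion along the groups of rows are indexed by assignments $j\mapsto R(j)$. Each term is a constant times $\prod_j\prod_{i\in R(j)\setminus J}g_{ij}$, and this monomial determines the assignment. For our chosen assignment, the constant is nonzero.

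\emph{Step 3: choosing the Gram matrices.} We choose the $G_i$ in order so that, after the gates obtained so far are substituted, $\Delta$ remains a nonzero polynomial in the later gates. For $i\in J$, any choice allowed by the chart will do.

Let $i\notin J$. The vectors $\phi_i(x_j)$ are already determined. There is a path from the input vertex to $i$, and a path from the bias vertex with the same interior vertices. They contribute components $\gamma_jx_j$ and $\gamma_j>0$ to $\phi_i(x_j)$, so these vectors are distinct. As they share a coordinate equal to $1$, the matrices $\phi_i(x_j)\phi_i(x_j)^\top$ are distinct as well. We can therefore choose $G_i$ so that the numbers $\nu_i(x_j)$ are distinct.

Adding $\tau$ to the diagonal entry of $G_i$ at the bias edge adds $\tau$ to each of these numbers. Regard the current $\Delta$ as a polynomial in the gates after $i$, and pick a nonzero coefficient. It is a polynomial in $g_{i1},\dots,g_{iN}$ of degree at most one in each variable. By admissibility and analyticity, it is nonzero for some arbitrarily small $\tau>0$. This completes the choice of $G_i$.

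At the end we have a point of $X$ where $\Delta\ne0$, contradicting $X\subseteq D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:paths}}
Give each fed route the weight $\kappa+1$ and each other route the weight $1$. The total weight is $\kappa a+b>2^k(N-1)$. If $|J|\le k$, the routes fall into at most $2^k$ classes according to their intersection with $J$, so some class has weight at least $N$. By $\kappa$-independence, this class supports a valid assignment. Lemma \ref{lem:rank} shows that $D$ is a countable union of submanifolds of codimension greater than $k$.

Let $\Omega=\{\bLoss<c\}$ be nonempty, and fix any $Y$ with $\Cost(Y)<c$. Define a continuous map
\[
\sigma_Y:\mathcal G\setminus D\to\Omega,\qquad \bfG\mapsto\big(\bfG,\ Y(\Phi^\top\Phi)^{-1}\Phi^\top\big),\qquad\Phi=\Phi(\bfG).
\]
Every point in its image has outputs $Y$.

Let $K$ be a finite complex of dimension at most $k$. We claim that any map $K\to\Omega$ is homotopic in $\Omega$ to $\sigma_Y\circ g$ for some $g:K\to\mathcal G\setminus D$. First add a small multiple of the identity to each $G_i$. Then use Lemma \ref{lem:gp} to move $\bfG$ off $D$. Since $K$ is compact and $\Omega$ is open, both changes can be made along short segments inside $\Omega$. Finally, keep $\bfG$ fixed and move $C$ linearly to its value under $\sigma_Y$. The outputs move linearly to $Y$, so by convexity of the cost we remain in $\Omega$. This proves the claim.

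Taking $K$ to be a point shows that every component of $\Omega$ contains a point of loss $\Cost(Y)$, which gives (1). For (2), let $K$ be a sphere of dimension at most $k-1$. Extend $g$ to a ball in the convex set $\mathcal G$, and perturb the ball off $D$ using Lemma \ref{lem:gp}. Since $\mathcal G\setminus D$ is open, the boundary of the perturbed ball is homotopic to $g$ there. Hence $g$ is homotopic to a constant, and so is $\sigma_Y\circ g$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}
Let $P$ be the reflection of $\R^n$ in a coordinate hyperplane, which we call the mirror. We first construct $p$ distinct inputs that are permuted by $P$ and admit a valid assignment.

Give each fed route a generic pair $\{y,Py\}$ and $n-1$ generic points of the mirror. These $n+1$ points are affinely independent. Give every other route one generic point of the mirror. There are at least two routes because $h\ge1$, and each has a point on the mirror because $n\ge2$. Choose two such points from different routes and replace them by a generic pair $y,Py$. The assignment remains valid, and $P$ now acts on the inputs $x_1,\dots,x_p$ by $a+1$ transpositions. Let $\Phi$ be the square matrix formed from these inputs. By Lemma \ref{lem:rank} with $k=0$, there is $\bfG\in\mathcal G$ with $\det\Phi(\bfG)\ne0$.

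Let $P_i$ act on $\R^{p_i}$ by $P$ on the summand of each path from the input, and trivially on the other summands. Put $G_i'=P_iG_iP_i$. By induction in \eqref{eq:features}, the vector $\phi_i$ computed from $\bfG'$ at $Px$ equals $P_i$ times the vector computed from $\bfG$ at $x$. Since $\det P_o=(-1)^a$,
\[
\det\Phi(\bfG')=(-1)^a(-1)^{a+1}\det\Phi(\bfG)=-\det\Phi(\bfG).
\]
Perturb the inputs into general position, keeping these two determinants of opposite signs, and give $x_j$ the $j$-th standard basis vector as its label. The loss is $\|C\Phi-\id\|_F^2$. It vanishes at $(\bfG,\Phi(\bfG)^{-1})$ and at $(\bfG',\Phi(\bfG')^{-1})$, and it is at least $1$ wherever $\det\Phi=0$. So the sign of $\det\Phi$ separates $\{\bLoss<1\}$.

If $N>p$, add $N-p$ inputs in general position near $x_1$, with the same label as $x_1$. This can only increase the loss. If the new inputs are close enough to $x_1$, both of our points still have loss less than $1$. Finally, both points lie in the interior of $\M$, and hence in the image of $\Gamma$ when $d_i\ge p_i$. The same sign therefore separates $\{\Loss<1\}$. \qed

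\section{Compression of the loss landscape}\label{app:compress}

In this appendix, we prove the results of Section \ref{sec:compress}. We begin by enlarging the parameter space, and then show how to compress a continuous family of networks.

\subsection{Variable inner products}
Set
\[
\Met(\bfd)=\Par(\quiver,\bfd)\times\prod_{i\text{ hidden}}\Sym_+^{d_i},\qquad
\Gamma(\bfW,\bfH)=\big((Z_i^\top H_iZ_i)_i,\ Z_o\big).
\]
A point $(\bfW,\bfH)$ describes a network with gates $\lambda_i(z_i^\top H_iz_i)$. We identify $\Par(\quiver,\bfd)$ with the subset where every $H_i$ is the identity. Invertible matrices $S_i$ at the hidden vertices act by
\begin{equation}\label{eq:action}
W_e\mapsto S_{t(e)}W_eS_{s(e)}^{-1},\qquad H_i\mapsto S_i^{-\top}H_iS_i^{-1},
\end{equation}
with $S_i=\id$ at the other vertices. This action preserves $\Gamma$.

\begin{lemma}\label{lem:metric}
Let $\Omega\subseteq\M$ be open and let $K$ be compact. The inclusion of $\Gamma^{-1}(\Omega)\cap\Par(\quiver,\bfd)$ into $\Gamma^{-1}(\Omega)\subseteq\Met(\bfd)$ induces a bijection on homotopy classes of maps from $K$.
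\end{lemma}

\begin{proof}
Given a map $K\to\Gamma^{-1}(\Omega)$, move each $H_i$ linearly to $(1-\tau)H_i+\tau\,\id$. For small $\tau>0$ this stays in $\Gamma^{-1}(\Omega)$, and it makes $H_i$ positive definite. Then apply \eqref{eq:action} with $S_i=H_i^{t/2}$ for $0\le t\le1$. The combined homotopy ends in $\Par(\quiver,\bfd)$ and is stationary at points that start there. Applying it to $K$ gives surjectivity, and applying it to $K\times[0,1]$ gives injectivity.
\end{proof}

\subsection{Rank reduction in families}
We use the following theorem of Barvinok and Pataki \cite{Bar,Pat}: every extreme point of a subset of $\Sym_+^d$ defined by $m$ affine equations has rank $\rho$ satisfying $\rho(\rho+1)/2\le m$.

\begin{lemma}\label{lem:pataki}
Let $K$ be a finite simplicial complex of dimension at most $q$. Let $\Lambda_\theta$ be a linear map from symmetric $d\times d$ matrices to $\R^m$ depending continuously on $\theta\in K$. For every $\delta>0$, there is a continuous family of matrices $B_\theta$ with $(q+1)\lfloor\sqrt{2m}\rfloor$ rows and $d$ columns such that
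\[
\tr(B_\theta^\top B_\theta)\le d,\qquad \big|\Lambda_\theta(B_\theta^\top B_\theta-\id)\big|\le\delta.
\]
\end{lemma}

\begin{proof}
For each $\theta$, the minimizers of the trace on $\{T\in\Sym_+^d:\Lambda_\theta(T-\id)=0\}$ form a nonempty compact face. An extreme point $T_\theta$ of this face has trace at most $d$ and rank at most $\lfloor\sqrt{2m}\rfloor$.

Take an iterated barycentric subdivision of $K$ so fine that $|(\Lambda_\theta-\Lambda_{\theta'})(T-\id)|\le\delta$ whenever $\theta,\theta'$ lie in a common simplex and $T\in\Sym^d_+$ has trace at most $d$. The vertices of a barycentric subdivision can be given $q+1$ colors so that no simplex repeats a color. Reserve a block of $\lfloor\sqrt{2m}\rfloor$ rows for each color. For each vertex $v$, write $T_v=B_v^\top B_v$ with $B_v$ supported on the block of its color. In terms of barycentric coordinates $t_v(\theta)$, set
\[
B_\theta=\sum_v\sqrt{t_v(\theta)}\,B_v.
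\]
Then $B_\theta^\top B_\theta=\sum_vt_v(\theta)T_v$, and both inequalities follow.
\end{proof}

\subsection{Compression in families}
A point of $\Met(\bfd)$ is \emph{supported} on a set of coordinates if, at each hidden vertex $i$, the remaining rows of the incoming weights, the remaining columns of the outgoing weights, and the remaining rows and columns of $H_i$ all vanish. Given $q\ge0$, set
\begin{equation}\label{eq:ru}
r=(q+1)\big\lfloor\sqrt{2N}\big\rfloor,\qquad u=(q+1)\big\lfloor\sqrt{2N(hr+d_o)}\big\rfloor.
\end{equation}

\begin{prop}\label{prop:families}
Suppose all widths are at least $2u$. Let $f:K\to\Met(\bfd)$ be a continuous map from a finite simplicial complex of dimension at most $q$, and write $\Pi\Gamma f(\theta)=(\nu_\theta,Y_\theta)$. There is a compact set $\M_f\subseteq\M$ with the following property. For every $\delta>0$, there is a homotopy $f_t:K\to\Met(\bfd)$ with $f_0=f$ such that:
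\begin{enumerate}
\item $\Gamma f_t(\theta)\in\M_f$ and $\big|\Pi^{\nu_\theta}\Gamma f_t(\theta)-(\nu_\theta,Y_\theta)\big|\le\delta$ for all $t$ and $\theta$;
\item $f_1$ is supported on the first $u$ coordinates.
\end{enumerate}
\end{prop}

\begin{proof}
We keep the gates frozen at $\nu_\theta$ throughout, and suppress $\theta$ from the notation. For any $(\bfW,\bfH)$, put $z_{ij}=Z_i\phi_{ij}^\nu$. Then
\[
\Pi^\nu\Gamma(\bfW,\bfH)=\big((z_{ij}^\top H_iz_{ij})_{i,j},\ (z_{oj})_j\big).
\]
Initially this equals $(\nu,Y)$, by Lemma \ref{lem:frozen}. Fix $\delta'\in(0,1)$.

\emph{Step 1: the inner products.} For each hidden $i$, apply Lemma \ref{lem:pataki} with tolerance $\delta'$ to
\[
T\longmapsto\big(z_{ij}^\top H_i^{1/2}\,T\,H_i^{1/2}z_{ij}\big)_{j}\in\R^N.
\]
If $B$ is the resulting family, put $A_i=BH_i^{1/2}\in\R^{r\times d_i}$, and move $H_i$ linearly to $A_i^\top A_i$. The vectors $z_{lj}$ do not change, and each number $z_{ij}^\top H_iz_{ij}$ changes by at most $\delta'$.

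\emph{Step 2: the weights.} The value of $\Pi^\nu\Gamma$ is now determined by the list of vectors
\begin{equation}\label{eq:list}
A_lz_{lj}\quad(l\text{ hidden}),\qquad z_{oj},\qquad 1\le j\le N,
\end{equation}
which has $N(hr+d_o)$ scalar entries. Treat the hidden vertices one at a time. At the vertex $i$, multiply every incoming weight on the left by a symmetric matrix $T_i$. A path enters $i$ at most once, so the list \eqref{eq:list} is an affine function of $T_i$. Lemma \ref{lem:pataki}, applied to its linear part, gives a family $B_i\in\R^{u\times d_i}$.

The matrices of rank less than $u$ have codimension $d_i-u+1>q$. By Lemma \ref{lem:gp}, we may therefore assume that $B_i$ has rank $u$ everywhere, at the price of tolerance $2\delta'$ and trace at most $d_i+1$. Move $T_i$ linearly from $\id$ to $B_i^\top B_i$. Over the whole step, the list \eqref{eq:list} changes by at most $2h\delta'$.

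By the trace bounds, all weights and inner products in Steps 1 and 2 are bounded independently of $\delta'$. Hence $\Gamma$ stays in a compact set $\M_f$ independent of $\delta'$, and the total change in $\Pi^\nu\Gamma$ is $O(\delta')$. Choose $\delta'$ so that this change is at most $\delta$.

\emph{Step 3: change of basis.} This step does not alter $\Gamma$. The space of injective $d_i\times u$ matrices deformation retracts to a Stiefel manifold and is $(d_i-u-1)$-connected. Since $d_i-u-1\ge q$, the family $B_i^\top$ is homotopic in this space to the constant family $\inc$, the inclusion of the first $u$ coordinates. The map $S\mapsto S\,\inc$ from invertible matrices to injective matrices is a fiber bundle. Lifting the homotopy gives continuous families of invertible matrices $S_i^t$ with $S_i^0=\id$ and $S_i^1\inc=B_i^\top$.

Act by the matrices $(S_i^t)^{-1}$ as in \eqref{eq:action}. Every weight entering $i$ had the left factor $B_i^\top$, so at $t=1$ its image lies in the first $u$ coordinates. The same is then true of $Z_i$. Finally, shrink linearly to zero the last $d_i-u$ columns of each weight leaving $i$, and move $H_i$ linearly to its top left $u\times u$ block padded with zeros. This changes neither the path matrices nor $\Gamma$, and it achieves (2).
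\end{proof}

\subsection{Proof of Theorem \ref{thm:compress}}
Take $q=k+1$ in \eqref{eq:ru}, so that $2u\le w_k$. Put $\Omega=\{\bLoss<c\}$. By Lemma \ref{lem:metric}, we may work in $\Met(\bfd)$. We need two constructions and one observation.

\emph{A section.} Let $d_i'=\max(p_i,2u)$ at hidden vertices. Given $(\bfG,C)\in\M$, put $W_e=\iota_e$ if $t(e)$ is hidden, $W_e=C\iota_e$ if $t(e)=o$, and $H_i=G_i$, all padded with zeros. This defines a continuous map $\sigma:\M\to\Met(\bfd')$ with $\Gamma\sigma=\id$.

\emph{Joining two networks.} Let $(\bfW,\bfH)$ be supported on the first $u$ coordinates and $(\bfW',\bfH')$ on the next $u$ coordinates. For $0\le t\le1$, use the weights $W_e+W'_e$ on edges into hidden vertices, the weights $(1-t)W_e+tW'_e$ on edges into $o$, and the inner products $(1-t)H_i+tH'_i$. The hidden path matrices are $Z_i+Z_i'$, so the value of $\Gamma$ is
\[
(1-t)\,\Gamma(\bfW,\bfH)+t\,\Gamma(\bfW',\bfH').
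\]
At $t=0$ the primed weights can be scaled to zero without changing $\Gamma$, and at $t=1$ the unprimed weights can. We obtain a path between the two networks that depends continuously on them and lies over a segment in $\M$.

\emph{Staying in $\Omega$.} Let $g$ be a continuous map from a compact space to $\Omega$, with profiles $(\nu_\theta,Y_\theta)$, and let $\M'\subseteq\M$ be compact and convex. The profiles form a compact subset of the open set $\{\Cost<c\}$. By Lemma \ref{lem:frozen}(2), there is $\delta>0$ such that, for every $\theta$,
\begin{equation}\label{eq:stay}
\big\{\mu\in\M':|\Pi^{\nu_\theta}(\mu)-(\nu_\theta,Y_\theta)|\le\delta\big\}\subseteq\Omega.
\end{equation}
The sets on the left are convex. The compact sets in Proposition \ref{prop:families} do not depend on $\delta$, so we may choose $\M'$ to contain them first, and choose $\delta$ afterwards.

\emph{Surjectivity.} Given $g:K\to\Omega$, apply Proposition \ref{prop:families} to $\sigma g$. The resulting map is supported on $u$ coordinates, so we may regard it as a map to $\Met(\bfd)$. By \eqref{eq:stay}, its composition with $\Gamma$ is homotopic to $g$ in $\Omega$.

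\emph{Injectivity.} Let $f^0,f^1:K\to\Gamma^{-1}(\Omega)\subseteq\Met(\bfd)$, and let $g:K\times[0,1]\to\Omega$ be a homotopy from $\Gamma f^0$ to $\Gamma f^1$. Apply Proposition \ref{prop:families} to $f^0$ and $f^1$ in $\Met(\bfd)$, and to $\sigma g$ in $\Met(\bfd')$. Use one set $\M'$ for all three maps, and take $\delta$ from \eqref{eq:stay} for $g$. Call the resulting maps $\tilde f^0$, $\tilde f^1$ and $\tilde g$. Regard $\tilde g$ as a map to $\Met(\bfd)$ supported on the coordinates $u+1,\dots,2u$.

By \eqref{eq:stay}, each $f^l$ is homotopic to $\tilde f^l$ in $\Gamma^{-1}(\Omega)$, and $\tilde g$ takes values in $\Gamma^{-1}(\Omega)$. For $l\in\{0,1\}$, the points $\Gamma\tilde f^l(\theta)$ and $\Gamma\tilde g(\theta,l)$ both lie in the convex set \eqref{eq:stay} attached to $(\theta,l)$. The joining construction therefore gives a homotopy in $\Gamma^{-1}(\Omega)$ from $\tilde f^l$ to $\tilde g(\cdot,l)$. Altogether,
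\[
f^0\simeq\tilde f^0\simeq\tilde g(\cdot,0)\simeq\tilde g(\cdot,1)\simeq\tilde f^1\simeq f^1,
\]
which completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:main}}
Let $X$ be a component of $\{\Loss<c\}$, and let $\inf\Cost<c'<c$. By Theorem \ref{thm:paths}(1), the component of $\{\bLoss<c\}$ containing $\Gamma(X)$ contains a component of $\{\bL Loss<c'\}$. Apply Theorem \ref{thm:compress} with $K$ a point. Surjectivity at level $c'$ gives weights of loss less than $c'$ that map to the smaller component, and injectivity at level $c$ shows that they lie in $X$. Hence $\inf_X\Loss=\inf\Cost$. The second assertion follows from Theorem \ref{thm:paths}(2) by taking $K$ to be a sphere of dimension at most $k-1$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
For $L\ge1$, put $m=2^L$, $r=m^2$ and $n=mr$. The hidden vertices are $0,1,\dots,L+1$, with an edge $i\to l$ whenever $i<l$. The input vertex has dimension $n$ and a single edge, to $0$. The output receives edges from $L+1$ and from the bias vertex. A path from the input to $L+1$ is specified by a subset of $\{1,\dots,L\}$, so the path space at $L+1$ is $\R^m\otimes\R^n$.

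\emph{A point of the cone.} Put $C=0$ and $G_0=0$. For $1\le l\le L$, let $G_l$ be $\id/l$ on the summand of the edge $0\to l$, and zero elsewhere. Then $\phi_{L+1}(x)=\gamma(|x|)\otimes x$, where
\[
\gamma(t)=\Big(\prod_{l\in S}(1+t^2/l)^{-1/2}\Big)_{S\subseteq\{1,\dots,L\}}\in\R^m.
\]
The components of $\gamma$ are analytic, and they are linearly independent by Lemma \ref{lem:admissible}. For generic $t_0,\dots,t_m>0$, any $m$ of the vectors $\gamma_l=\gamma(t_l)$ therefore form a basis. In particular, $\gamma_0=\sum_{l=1}^mc_l\gamma_l$ with every $c_l\ne0$.

Write $v\in\R^n$ in blocks as $(v^1,\dots,v^m)$ with $v^l\in\R^r$. Define a linear map $A:\R^m\otimes\R^n\to\R^r$ by
\[
A(\gamma_l\otimes v)=v^l\qquad(1\le l\le m),
\]
and put $G_{L+1}=A^\top A$.

\emph{The samples.} The inputs are of two kinds:
\begin{enumerate}
\item $t_lv$ for $0\le l\le m$, with $v$ in an orthonormal basis of $\{v:A(\gamma_l\otimes v)=0\}$;
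\item $t_1(e_\alpha+e_\beta)/|e_\alpha+e_\beta|$ for $1\le\alpha\le\beta\le r$, where $e_1,\dots,e_r$ is the standard basis of the first block.
\end{enumerate}
Their number is
\[
N=(m+1)(n-r)+\tfrac12r(r+1)=\tfrac32m^4-\tfrac12m^2.
\]
Hence $h=L+2\le2+\frac14\log_2N$ and $n=m^3\ge(2N/3)^{3/4}$.

The vectors $\phi_{L+1}(x_j)$ of the first kind span $\ker A$. Indeed, modulo those with $l\ge1$, a tensor $\sum_{l\ge1}\gamma_l\otimes v_l$ is determined by the tuple $(v_1^1,\dots,v_m^m)$, and $A$ sums this tuple. The tensor $\gamma_0\otimes v$ has the tuple $(c_lv^l)_l$, so the vectors with $l=0$ supply all tuples with sum zero. Together with the vectors of the second kind, they span $\R^m\otimes\R^n$.

\emph{The lower bound.} Let the cost be the squared distance to the profile of our point, so that $\inf\bLoss=0$. Suppose that the width $d_0$ is less than $n$ and that the loss tends to zero along a sequence of weights. Along this sequence the gates converge, so the vectors $\phi_{L+1}(x_j)$ converge to the spanning set above. Since the numbers $\nu_{L+1}(x_j)$ are bounded, the positive semidefinite matrices $Z_{L+1}^\top Z_{L+1}$ are bounded too. Passing to a subsequence, they converge to some $G'$.

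The samples of the first kind force $\ker A\subseteq\ker G'$, so $G'=A^\top SA$ for a symmetric matrix $S$. Those of the second kind force $S=\id$. On the other hand, each input weight matrix in the sequence has a unit vector in its kernel. A limit point $v$ of these unit vectors satisfies $G'(\gamma\otimes v)=0$ for all $\gamma\in\R^m$. Thus $v^l=A(\gamma_l\otimes v)=0$ for every $l\ge1$, a contradiction. \qed

\end{document}
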